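# Exact pattern completion under a spectral constraint: the size of recurrent networks that store a linear situation model

Claude

*Autonomous unpublished manuscript*

**Abstract** A recurrent network of suppression units replaces the missing components of a stimulus by values computed from the other units. We call a linearly coupled network $k$-exact if any $k$ missing components are restored without error after finitely many steps. We ask how many units such a network needs to store, in a freely chosen linear encoding, the trajectories of an invertible $r\times r$ matrix $A$. The spectral radius of the coupling may not exceed a given $\rho$, at least that of $A$. For fixed $k$, the answer is the largest eigenvalue of the Toeplitz matrix $(\rho^{-|i-j|}\operatorname{tr}A^{|i-j|})_{i,j=0}^k$, up to an additive term $O(r^{1-1/(2k+2)})$ that is uniform in $A$ and $\rho$. Static situations that are held by a damping factor $d$ once the stimulus is removed need asymptotically $1+k/(1+2d)$ units per stored dimension. The main tool is a similarity theorem: if the first $k$ powers of a real matrix are traceless, then, after a nilpotent block of sublinear size is appended, it is similar to a matrix whose graph has no directed cycle of length at most $k$.

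**Keywords** Recurrent neural network · Situation model · Pattern completion · Storage capacity · Directed girth

## 1 Introduction

A memory should hold many items, recover them quickly from incomplete cues, and remain stable when no cue is present. Since the work of Hopfield (1982), recurrent neural networks have been used to study how far these demands are compatible. Networks of input compensation units (Kühn et al. 2007; Kühn and Cruse 2007) pose the question in a particularly simple form. A suppression unit (*Su*) copies its external input if there is one, and otherwise takes the value proposed by the rest of the network.

Makarov et al. (2008) analyzed how such networks learn static and dynamic situations and how they respond to incomplete stimuli. They also showed that the response can be accelerated by tuning the so-called damping factors. When one input of their three-unit network is missing, the error is multiplied at each step by $d/(1+d)$, where $d$ is the damping factor of the free unit. At $d=0$, the missing value is therefore found exactly in one step. Exact completion of several missing inputs in larger networks was not considered.

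As we shall see, exact completion of any $k$ inputs means that the wiring has no feedback cycle of length at most $k$. Matrices with this property and many fixed vectors occur in other fields. For $k=2$ they correspond to fooling-set matrices of low rank (Dietzfelbinger et al. 1996; Friesen et al. 2015). For any $k$, Gadouleau and Riis (2011) constructed linear networks over finite fields whose fixed vectors fill almost all dimensions. Non-backtracking matrices of graphs with large girth give real examples (Hashimoto 1989; Bass 1992).

For a memory, the remaining eigenvalues also matter, because they govern the network once the stimulus is withdrawn. The rank constructions do not control them. In the non-backtracking examples they can be controlled by the signings of Marcus et al. (2015), and the Alon–Boppana theorem (Nilli 1991) limits what is possible within that family. We are not aware of a determination of the optimum over all coupling matrices for $k\ge2$.

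Here we find this optimum to leading order in the stored dimension, for every fixed $k$ and every invertible linear situation model, allowing an arbitrary linear encoding. The lower bound uses a classical positivity argument for power sums (see Montgomery 1994). The main work is to show that there is no other obstruction of leading order. To this end we extend to higher powers the theorem that a traceless matrix is similar to one with zero diagonal (see Fillmore 1969). For static situations, every finite $k$ and every integer bound $\rho\ge2$ on the spectral radius, the resulting networks are asymptotically smaller by a constant factor than the signed non-backtracking networks.

## 2 Su network, situation models, and exact completion

A network of $n$ suppression units with real coupling matrix $W$ and external input $\xi(t)$ obeys

$$
x_i(t+1)=\begin{cases}\xi_i(t),&\xi_i(t)\ne0,\\ (Wx(t))_i,&\xi_i(t)=0.\end{cases}\tag{1}
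$$

Without input, perturbations grow at most at the asymptotic rate given by the spectral radius $\operatorname{spr}(W)$.

A *situation model* is a map $z\mapsto Az$, where $A$ is an invertible real $r\times r$ matrix. Static situations correspond to $A=I_r$, periodic sequences of independent frames to a cyclic permutation, and harmonic oscillations to rotations. The network *stores* $A$ if

$$
WE=EA\tag{2}
$$

for some real $n\times r$ matrix $E$ of rank $r$ without zero rows. It can then replay every sequence $a(t)=EA^tz$.

Zero rows are excluded because (1) reads a zero input as missing. Under our assumptions, no component of any $a(t)$ vanishes unless $z$ lies in a countable union of hyperplanes, which we disregard. In the static case, $E$ can be normalized so that $r$ of its rows form the identity. The corresponding units carry the data, and the other $n-r$ units are tied to them by linear relations, the *basic equations*.

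Suppose that the inputs in a set $F$ are missing: $\xi_i(t)=0$ for $i\in F$, and $\xi_i(t)=a_i(t+1)$ otherwise. The error $y=x-a$ satisfies

$$
y(t+1)=\Pi_FWy(t),\tag{3}
$$

where $\Pi_F$ is the coordinate projection onto $F$. It vanishes after finitely many steps from every initial state if and only if the principal submatrix $W_F$ is nilpotent. In that case $y(t)=0$ for $t>|F|$.

For an integer $k\ge1$, we accordingly call a square matrix $W$ *$k$-exact* if $W_F$ is nilpotent whenever $|F|\le k$. The *graph* of $W$ has an arc $j\to i$ when $w_{ij}\neq0$. A nonzero diagonal element counts as a cycle of length one.

**Theorem 1** *A matrix $W$ is $k$-exact if and only if its graph has no directed cycle of length at most $k$. In that case*

$$
\operatorname{tr}W^j=0,\qquad j=1,\dots,k.\tag{4}
$$

This elementary criterion is proved in Appendix A.

The static learning rule of Makarov et al. (2008), started from zero weights, produces symmetric matrices. Changing their damping factors leaves the zero pattern symmetric. By Theorem 1, a nonzero matrix of this kind is at best 1-exact.

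## 3 Number of units required for exact completion

We confine the eigenvalues of $W$ to a disc

$$
\mathcal D=\{\lambda\in\mathbb C:|\lambda+d|\le R\},\qquad 0\le d<R,\qquad c=d/R.\tag{5}
$$

The choice $d=0$, $R=\rho$ expresses $\operatorname{spr}(W)\le\rho$. Discs with $d>0$ will describe damping.

### 3.1 Lower bound

For $|w|\le1$, let $K(w)$ be the Hermitian matrix with entries $K(w)_{ij}=w^{j-i}$ for $0\le i\le j\le k$. When $|w|<1$, it is the moment matrix of the Poisson kernel at $w$ and hence positive definite. By continuity it is positive semidefinite when $|w|=1$.

For a real matrix $A$ with spectrum in $\mathcal D$, define

$$
T_A=\left(\operatorname{tr}\Big(\frac{A+dI}{R}\Big)^{|i-j|}\right)_{i,j=0}^{k},
\qquad
\Lambda=\lambda_{\max}\big(K(c)^{-1}T_A\big).\tag{6}
$$

Thus $\Lambda$ is the least number for which $\Lambda K(c)-T_A$ is positive semidefinite. For $d=0$ it is simply the largest eigenvalue of $T_A$.

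**Theorem 2** *If a $k$-exact network of $n$ units stores $A$ and has all its eigenvalues in $\mathcal D$, then $n\ge\Lambda$.*

See Appendix B for the proof.

### 3.2 Matrices that can be wired without short cycles

Theorem 2 uses only the $k$ identities (4), whereas exactness requires the weight of every individual short cycle to vanish. The next theorem shows that the difference can be absorbed by a change of coordinates and relatively few additional units.

**Theorem 3** *For every $k\geq1$ there is a constant $C_k$ with the following property. If a real $r\times r$ matrix $A$, invertible or not, satisfies*

$$
\operatorname{tr}A=\operatorname{tr}A^2=\dots=\operatorname{tr}A^k=0,\tag{7}
$$

*then there is a nilpotent matrix $Q$ of size at most $C_kr^{1-1/(2k+2)}$ such that $A\oplus Q$ is similar over $\mathbb R$ to a $k$-exact matrix.*

The construction, carried out in Appendix C, has two stages. We first embed $A$ in a slightly larger network without short cycles. This creates a few unwanted eigenvalues, possibly very large ones. We then measure the violations of the basic equations and feed them back through delay lines. The delays are long enough to create no short cycle, and condition (7) allows the feedback to move all unwanted eigenvalues to zero.

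*Remark 1* Condition (7) is necessary by (4). For $k=1$ no added block is needed (Fillmore 1969). For $k\ge2$ it cannot be omitted. Indeed, the entrywise product of $I-W$ and its transpose is then the identity, so that

$$
\operatorname{rank}(I-W)\ge\sqrt n\tag{8}
$$

(Dietzfelbinger et al. 1996). Take $A=I_{r-k}\oplus A_1$, where $A_1$ is a $k\times k$ companion matrix chosen to satisfy (7). By (8), the size of $Q$ must be at least $\sqrt r-k$.

*Remark 2* A companion matrix would realize the eigenvalues of $A$ without short cycles, but with only one independent eigenvector for each. Storage requires the whole eigenspaces, which Theorem 3 preserves. The use of added zero eigenvalues is familiar from the inverse eigenvalue problem for nonnegative matrices (Boyle and Handelman 1991). So is the description of long paths by polynomial matrices (Kim et al. 2000).

### 3.3 Sharpness of the lower bound

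Let $N(A,k,\mathcal D)$ be the least number of units in a $k$-exact network that stores $A$ and has its spectrum in $\mathcal D$. Our main result is the following.

**Theorem 4** *For every invertible real $r\times r$ matrix $A$ with spectrum in the disc (5),*

$$
\Lambda\le N(A,k,\mathcal D)\le\Lambda+C\,r^{1-1/(2k+2)},\tag{9}
$$

*where $C$ depends only on $k$ and $c$. If the eigenvalues of $A$ on the boundary of $\mathcal D$ are semisimple, the upper bound is achieved by a coupling matrix with the same property.*

Appendix D contains the proof.

To leading order, the cost of a situation model is thus determined by its dimension and by $k$ traces. Its Jordan structure does not enter.

For $d=0$, the constant $C$ is independent of the bound $R=\rho$. When $k\ge2$, no error term that is uniform in $\rho$ can be $o(\sqrt r)$. Indeed, for $A=I_r$ we have $\Lambda\to r$ as $\rho\to\infty$, while (8) gives $N\ge r+\sqrt r$.

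## 4 Static situations

### 4.1 Spectral radius and damping factors

For $\rho\ge1$ put

$$
\kappa_k(\rho)=\lambda_{\max}\big(\rho^{-|i-j|}\big)_{i,j=0}^k.\tag{10}
$$

This matrix was studied by Kac et al. (1953).

Giving every unit the damping factor $d\ge0$ changes a coupling matrix $W$ with zero diagonal into

$$
W_d=\frac{dI+W}{1+d}.
$$

Damping preserves the fixed vectors but destroys exactness. We therefore consider a network that uses $W$ while a stimulus is present, and $W_d$ to hold its state afterwards.

**Theorem 5** *Fix $k\ge1$ and consider $k$-exact networks of $n$ units that store $I_r$.*

*(i) If $\operatorname{spr}(W)\le\rho$, then $n\ge\kappa_k(\rho)\,r$.*

*(ii) If the powers of $W_d$ are bounded, then*

$$
n\ge\Big(1+\frac{k}{1+2d}\Big)r.\tag{11}
$$

*For fixed $\rho\ge1$ or $d\ge0$, respectively, each bound is attained up to $O(r^{1-1/(2k+2)})$ units.*

The computation is in Appendix E.

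Since $\kappa_k(1)=k+1$, an undamped network with no exponentially growing mode needs $k+1$ units per stored dimension. It cannot improve on keeping each number in a separate ring of $k+1$ units. Damping reduces the required redundancy by the factor $1+2d$.

For example, take a three-unit network with zero diagonal and one basic equation involving all three units. Its eigenvalues are $1,1,-2$, so the powers of $W_d$ are bounded precisely when $d\ge1/2$. At $d=1/2$, with $r=2$ and $k=1$, we have equality in (11).

For $\rho>1$, the first two values of (10) and its limit are

$$
\kappa_1=1+\frac1\rho,\qquad
\kappa_2=1+\frac{1+\sqrt{1+8\rho^2}}{2\rho^2},\qquad
\lim_{k\to\infty}\kappa_k=\frac{\rho+1}{\rho-1}.\tag{12}
$$

The limit follows because $\kappa_k$ lies between the mean and the largest row sum of the matrix in (10). Every row sum is strictly less than $(\rho+1)/(\rho-1)$. Hence any fixed $\rho>1$ makes the asymptotic cost per dimension bounded in $k$.

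### 4.2 Example of a sparse network

For integer $\rho$, the limiting value in (12) is realized by known matrices.

**Theorem 6** *For all integers $\rho\ge2$ and $k\ge1$ there are arbitrarily large $k$-exact networks that store $I_r$ with*

$$
n=\frac{\rho+1}{\rho-1}\,r,\qquad \operatorname{spr}(W)=\rho,\qquad\|W\|\le\rho^2.
$$

*Each unit has $\rho^2$ recurrent inputs, all with weights $\pm1$.*

Appendix F derives this from Hashimoto's (1989) edge operators and the signing theorem of Marcus et al. (2015).

By Theorem 5, these networks approach optimality among all coupling matrices as $k\to\infty$, but are not optimal for any fixed $k$. For $k=\rho=2$, both they and the separate rings use three units per dimension. The asymptotic optimum is $(9+\sqrt{33})/8\approx1.843$.

## 5 Dynamic situations

We now take $\mathcal D$ to be the unit disc, so that exponential growth is forbidden.

*Periodic sequences.* If $A$ cyclically permutes $r>k$ independent frames, then $T_A=rI$ and $\Lambda=r$. No redundancy is needed, and a single ring attains the bound.

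*Oscillators.* Suppose that $A$ consists of $r/2$ rotations by the same angle $\theta\in(0,\pi)$. With $v=(1,e^{i\theta},\dots,e^{ik\theta})^{\mathrm T}$, we have $T_A=\frac r2(vv^*+\bar v\bar v^*)$. Consequently,

$$
\Lambda=\frac r2\left(k+1+\left|\frac{\sin((k+1)\theta)}{\sin\theta}\right|\right).\tag{13}
$$

For fixed $\theta$ and large $k$, this is about half the cost of a static situation of the same dimension. By Theorem 4, it is attained asymptotically by networks whose free trajectories are all bounded.

*Fading patterns.* For $A=\gamma I_r$ with $0<\gamma<1$, we get $\Lambda=r\kappa_k(1/\gamma)<r(1+\gamma)/(1-\gamma)$. Thus the savings in (12) are also available in stable networks, provided that the stored patterns decay.

## 6 Approximate completion and nonlinear coupling

In sparse networks, the lower bound persists when exact completion is replaced by sufficiently fast relaxation.

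**Theorem 7** *Let a network of $n$ units store $A$, with $\operatorname{spr}(W)\le\rho$ and at most $\Delta$ nonzero entries in each row of $W$. Assume that $\operatorname{spr}(W_F)\le\eta\le\rho/(4\Delta)$ whenever $|F|\le k$. Then*

$$
n\ge\frac{\Lambda}{1+16\eta/\rho},
$$

*where $\Lambda$ is computed with $d=0$ and $R=\rho$.*

For the proof see Appendix G.

*Remark 3* Smooth nonlinear coupling does not evade the static bound. Replace $Wx$ in (1) by a continuously differentiable map $\Phi(x)$. Suppose that $\Phi$ fixes an $r$-dimensional smooth manifold through a point $a$ without zero components. Suppose also that, with any set of at most $k$ inputs missing, all states near $a$ reach $a$ within a common number $\tau$ of steps. The chain rule gives $(\Pi_FJ)^\tau=0$ for $J=\Phi'(a)$ and $|F|\le k$. Hence $J$ is $k$-exact and has the eigenvalue $1$ at least $r$ times. Appendix B then yields $n\ge r\kappa_k(\operatorname{spr}J)$.

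## 7 Discussion

The one-step completion found by Makarov et al. (2008) in a three-unit network extends to completion in at most $k+1$ steps for any $k$ missing inputs. Theorem 4 gives the price of this extension for fixed $k$ and large stored dimension. If a static situation is to be held without damping or exponential growth, the price is the same as for repetition. Damping, decay of the stored patterns, or a tolerated growth rate each lower it by an explicit amount.

The lower bound applies to every encoding and every learning rule. The matching networks are designed, and their encoding is chosen together with their wiring. We do not claim that the upper bound holds for a prescribed encoding, or that a local learning rule finds these networks. Nor do we claim that the exponent in the error term is optimal.

Our constraint concerns eigenvalues, so the networks of Theorem 4 may have large weights and large transients. In the static case, disjoint copies of one nearly optimal network come within any fixed $\varepsilon$ of the optimal ratio $n/r$, with weights and numbers of inputs bounded independently of $n$. Whether the same optimum holds under the stronger constraint $\|W\|\le\rho$ remains open here.

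## Appendix A: Proof of Theorem 1

Suppose that there is no cycle of length at most $k$. Every set $F$ with $|F|\le k$ then induces an acyclic graph, so $W_F$ is strictly triangular after reordering. There are also no closed walks of length $1\le j\le k$, which gives (4).

Conversely, let $F$ be the vertex set of a shortest cycle. Any further arc inside $F$ would produce a shorter cycle. Thus $\det W_F$ is, up to sign, the nonzero product of the weights on the cycle. If $|F|\le k$, then $W$ is not $k$-exact. ∎

## Appendix B: Proof of Theorem 2

Counting eigenvalues with algebraic multiplicity, we have

$$
T_A=\sum_{\lambda\in\operatorname{spec}A}K\Big(\frac{\lambda+d}{R}\Big),
$$

and likewise for $W$. By (2), the spectrum of $W$ contains that of $A$, with multiplicities. Every remaining eigenvalue contributes a positive semidefinite matrix. Therefore

$$
T_W-T_A\succeq0.\tag{14}
$$

By (4) and the binomial formula, $\operatorname{tr}(W+dI)^j=nd^j$ for $1\le j\le k$. Hence $T_W=nK(c)$, and (14) says that $n\ge\Lambda$. ∎

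## Appendix C: Proof of Theorem 3

In this appendix, implied constants depend only on $k$. We say that $W$ *contains* $A$ if $WE=EA$ for some injective $E$. Zero rows of $E$ are allowed here.

**Step 1.** *For every integer $s\ge1$, some $k$-exact matrix of size $s+O(s^{1-1/(2k)})$ contains $I_s$.*

We use a standard greedy construction of a graph with large girth. Put
$$\Delta=\max\{8,\lceil s^{1/(2k)}\rceil\},\qquad v=4\Delta^{2k-1}.$$
Start with $v$ left and $v$ right vertices. As long as possible, join a left and a right vertex that both have degree less than $\Delta$ and whose distance exceeds $2k-1$. The resulting graph has no cycle of length at most $2k$.

If some left vertex still has degree less than $\Delta$, every right vertex of degree less than $\Delta$ lies within distance $2k-1$ of it. There are at most
$$\Delta+\Delta^3+\dots+\Delta^{2k-1}\le v/2$$
such right vertices. Otherwise all left vertices have degree $\Delta$. In either case the number of edges is at least $\Delta v/2=2\Delta^{2k}\ge s+2v$. Keep exactly $s+2v$ edges.

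Let $X$ and $Y$ be the incidence matrices of the edges with the left and the right vertices, with rows indexed by edges. Following Hashimoto (1989), set

$$
W=(XX^{\mathrm T}-I)(YY^{\mathrm T}-I).\tag{15}
$$

This matrix is the identity on $\ker X^{\mathrm T}\cap\ker Y^{\mathrm T}$, which has dimension at least $s$.

A closed walk of length $j$ in the graph of $W$ gives a cyclic sequence of $2j$ edges of the bipartite graph. Consecutive edges are distinct and share alternately a left and a right endpoint. This is a closed walk without backtracking, so it contains a cycle of length at most $2j$. Hence $j>k$, and $W$ is $k$-exact. Finally, $2v=O(s^{1-1/(2k)})$.

**Step 2.** *Every real $r\times r$ matrix $A$ is contained in a $k$-exact matrix of size $r+O(r^{1-1/(2k+2)})$.*

By the rational canonical form, $A$ is similar to a direct sum of companion matrices $C(f_i)$, where the monic polynomials satisfy $f_1\mid f_2\mid\cdots$. In particular, polynomials of the same degree coincide. Put $D=\lceil r^{1/(2k+2)}\rceil$.

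First consider a block $C(f)$ of size $\ell>D$. Let $g$ be the quotient in the division of $\lambda^{\ell+k}$ by $f$. Then $g$ is monic of degree $k$, and

$$
f(\lambda)g(\lambda)=\lambda^{\ell+k}+\text{terms of degree less than }\ell.\tag{16}
$$

Represent multiplication by $\lambda$ on $\mathbb R[\lambda]/(fg)$ in the basis $1,\lambda,\dots,\lambda^{\ell+k-1}$. Its graph is the path $0\to1\to\dots\to\ell+k-1$, together with arcs from the last vertex to vertices below $\ell$. All cycles therefore have length at least $k+1$. The multiples of $g$ form an invariant subspace on which the map is similar to $C(f)$. Each such block costs $k$ additional units, and there are at most $r/D$ of them.

Next let $\ell\le D$, and suppose that there are $s_\ell\ge1$ blocks of size $\ell$, all equal to $C(f)$. Take the matrix $W^{(\ell)}$ of Step 1 with $s=s_\ell$. The Kronecker product $W^{(\ell)}\otimes C(f)$ contains $I_{s_\ell}\otimes C(f)$. It is $k$-exact, because its closed walks project to closed walks of $W^{(\ell)}$ of the same length.

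With $\beta=1/(2k)$, the number of additional units for these blocks is at most a constant times

$$
\sum_{\ell\le D}\ell s_\ell^{1-\beta}
\le\Big(\sum_{\ell\le D}\ell s_\ell\Big)^{1-\beta}\Big(\sum_{\ell\le D}\ell\Big)^{\beta}
\le r^{1-\beta}D^{2\beta},
$$

by Hölder's inequality. Both this quantity and $kr/D$ are $O(r^{1-1/(2k+2)})$. The direct sum of the constructed matrices proves the claim.

**Step 3.** *Let $B$ be a real $m\times m$ matrix with $\operatorname{tr}B^j=0$ for $1\le j\le k$. There is a real polynomial matrix $P(z)$ with*

$$
P(z)\equiv I-zB\pmod{z^{k+1}},\qquad\det P(z)=1,\qquad\deg P\le10k.\tag{17}
$$

Work in the ring $\mathcal R=\mathbb R[z]/(z^{k+1})$. The formal identity
$$\det(I-zB)=\exp\Big(-\sum_{j\ge1}\frac{z^j}{j}\operatorname{tr}B^j\Big)$$
shows that $\det(I-zB)=1$ in $\mathcal R$. All leading principal minors have constant term $1$ and are thus invertible in $\mathcal R$. Gaussian elimination gives

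$$
I-zB=L\operatorname{diag}(u_1,\dots,u_m)\,U,\qquad u_1\cdots u_m=1,
$$

where $L$ and $U$ are triangular with unit diagonal.

Put $v_i=u_1\cdots u_i$. The diagonal factor is the product, over $i<m$, of the diagonal matrices with $v_i,v_i^{-1}$ in positions $i,i+1$ and ones elsewhere. Each of these factors according to the identity behind Whitehead's lemma (see Milnor 1971):

$$
\begin{pmatrix}v&0\\0&v^{-1}\end{pmatrix}
=\begin{pmatrix}1&0\\-v^{-1}&1\end{pmatrix}
\begin{pmatrix}1&v-1\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\1&1\end{pmatrix}
\begin{pmatrix}1&v^{-1}-1\\0&1\end{pmatrix}.
$$

The blocks with odd $i$ occupy disjoint coordinates and can be factored simultaneously. The same holds for even $i$. Consequently $I-zB$ is a product of ten triangular matrices over $\mathcal R$ with unit diagonal.

Replace every entry of these ten matrices by its representative of degree at most $k$. They remain triangular with unit diagonal, and their product over $\mathbb R[z]$ satisfies (17).

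**Step 4.** *Removal of the unwanted eigenvalues.*

Let $A$ satisfy (7). Its nilpotent part can be split off and put in strictly triangular form, so we may assume that $A$ is invertible.

Step 2 gives a $k$-exact matrix $W_0$ of size $r+m$, with $m=O(r^{1-1/(2k+2)})$, and an injective $E_0$ with $W_0E_0=E_0A$. Choose an $m\times(r+m)$ matrix $H$ whose kernel is the range of $E_0$, and a matrix $J$ with $HJ=I_m$. Since $\ker H$ is invariant, $HW_0=BH$ for some $B$. Moreover,

$$
\operatorname{tr}B^j=\operatorname{tr}W_0^j-\operatorname{tr}A^j=0,\qquad 1\le j\le k.
$$

Write the matrix supplied by Step 3 as

$$
P(z)=I-zB-\sum_{j=k}^{10k-1}z^{j+1}G_j.
$$

Add layers $h_1,\dots,h_{10k-1}$ of $m$ units each, and let $W$ be the matrix of the system

$$
\begin{aligned}
x(t+1)&=W_0x(t)+J\sum_{j=k}^{10k-1}G_jh_j(t),\\
h_1(t+1)&=Hx(t),\\
h_{j+1}(t+1)&=h_j(t),\qquad 1\le j<10k-1.
\end{aligned}\tag{18}
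$$

A cycle that avoids the new layers is a cycle of $W_0$. Any other cycle passes through a unit of $x$ and through each of $h_1,\dots,h_k$. Hence $W$ is $k$-exact.

The subspace on which $Hx=0$ and all $h_j=0$ is invariant, and $W$ acts on it as $A$. On the quotient we use the coordinates $\sigma=Hx,h_1,\dots,h_{10k-1}$. The induced map is

$$
Q(\sigma,h_1,\dots,h_{10k-1})=\Big(B\sigma+\sum_{j=k}^{10k-1}G_jh_j,\ \sigma,\ h_1,\dots,h_{10k-2}\Big).
$$

Eliminating the delay blocks gives $\det(I-zQ)=\det P(z)=1$. Thus $Q$ is nilpotent, and its size is $10km$. Since $A$ is invertible, $A$ and $Q$ have no common eigenvalue. Therefore $W$ is similar to $A\oplus Q$. ∎

## Appendix D: Proof of Theorem 4

The lower bound is Theorem 2. For the upper bound, divide $A$, $W$ and $\mathcal D$ by $R$. This changes neither $N$ nor $\Lambda$, so we may take $R=1$ and $d=c$. Implied constants now depend on $k$ and $c$. The entries of $T_A$ are bounded by $r$ in modulus, so $\Lambda=O(r)$.

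We call a multiset of complex numbers *symmetric* if it is invariant under conjugation. Put $\delta=(1-c)/2$. The disc $|\lambda|\le\delta$ lies in the interior of $\mathcal D$.

**Step 1.** *Any real numbers $e_1,\dots,e_k$ of size $O(1)$ are the first $k$ power sums of a symmetric multiset of $O(1)$ points with $|\lambda|\le\delta$.*

For real $b$ with $|b|\le\delta^j$, the roots of $\lambda^j=b$ form a symmetric multiset in this disc. Their power sums of orders $1,\dots,j-1$ vanish, and that of order $j$ equals $jb$.

Treat $j=1,\dots,k$ in turn, adding enough such multisets to correct the $j$th power sum. Earlier power sums are unaffected. By induction, the discrepancy at each stage is real and $O(1)$, so $O(1)$ additional points suffice.

**Step 2.** *Choice of the additional eigenvalues.*

Carathéodory's theorem states that a positive semidefinite Hermitian Toeplitz matrix $(m_{j-i})_{i,j=0}^k$ has a representation $m_j=\int w^j\,d\nu(w)$, where $\nu$ is a nonnegative measure on the unit circle with at most $k+1$ atoms (Grenander and Szegő 1958, Chap. 4).

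Apply it to $\Lambda K(c)-T_A$. This matrix is real, so we may average $\nu$ with its conjugate. We obtain a conjugation-invariant measure with at most $2k+2$ atoms and

$$
\int w^j\,d\nu+\operatorname{tr}(A+cI)^j=\Lambda c^j,\qquad 0\le j\le k,
$$

where $c^0=1$. Its mass is $\Lambda-r$. Expanding $(w-c)^j$ gives

$$
\int(w-c)^j\,d\nu+\operatorname{tr}A^j=0,\qquad1\le j\le k.\tag{19}
$$

For each atom $w$, take $\lfloor\nu(\{w\})\rfloor$ copies of the point $w-c\in\mathcal D$. This rounding changes each integral in (19) by a real number of modulus at most $(2k+2)2^k$. Correct these errors by Step 1.

The result is a symmetric multiset of at most $\Lambda-r+O(1)$ points of $\mathcal D$. Let $A_+$ be a real matrix, diagonalizable over $\mathbb C$, with this spectrum. Then $A\oplus A_+$ satisfies (7). Theorem 3 yields a $k$-exact matrix

$$
W'\sim A\oplus A_+\oplus Q
$$

of size at most $\Lambda+O(r^{1-1/(2k+2)})$. Its spectrum lies in $\mathcal D$, and $W'E'=E'A$ for some injective $E'$.

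**Step 3.** *Removal of zero rows from the encoding.*

Let $p$ be a monic irreducible real factor of the characteristic polynomial of $A$. Choose a row vector $\varphi\ne0$ with $\varphi p(A)=0$. The polynomial $p$ has at most two roots, both in $\mathcal D$. By Step 1, it has a monic real multiple $q$, of degree $\ell=O(1)$, whose first $k$ power sums vanish and whose additional roots satisfy $|\lambda|\le\delta$.

Newton's identities, together with the fact that $q$ has a nonzero root, show that $\ell>k$ and

$$
q(\lambda)=\lambda^\ell+\sum_{j<\ell-k}q_j\lambda^j.
$$

Let $W''$ be the shift register

$$
(u_0,\dots,u_{\ell-1})\mapsto\Big(u_1,\dots,u_{\ell-1},-\sum_{j<\ell-k}q_ju_j\Big).
$$

It is $k$-exact and has characteristic polynomial $q$. The matrix $E''$ with rows $\varphi,\varphi A,\dots,\varphi A^{\ell-1}$ satisfies $W''E''=E''A$. It has no zero row, because $A$ is invertible.

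Let $Z$ have a one in position $(i,0)$ whenever row $i$ of $E'$ is zero, and zeros elsewhere. Put

$$
W=\begin{pmatrix}W'&ZW''-W'Z\\0&W''\end{pmatrix},\qquad
E=\begin{pmatrix}E'+ZE''\\E''\end{pmatrix}.
$$

Then $WE=EA$, and $E$ is injective without zero rows. Every cycle of $W$ lies within one diagonal block, so $W$ is $k$-exact. It is similar to $W'\oplus W''$, and therefore has the required size and spectrum.

Finally, $A_+$ is diagonalizable, $0$ is interior to $\mathcal D$, and the roots of $q$ on the boundary of $\mathcal D$ are simple. This proves the assertion about semisimplicity. ∎

## Appendix E: Proof of Theorem 5

(i) For $A=I_r$, $d=0$ and $R=\rho$, we have $T_A=rK(1/\rho)$ and $K(c)=I$. Apply Theorem 4.

(ii) If the powers of $W_d$ are bounded, the spectrum of $W$ lies in (5) with $R=1+d$. Here $c=d/(1+d)$ and $T_A=r\mathbf 1\mathbf 1^{\mathrm T}$, where $\mathbf 1$ is the vector of $k+1$ ones. Summing geometric series gives

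$$
K(c)\,(1,1-c,\dots,1-c,1)^{\mathrm T}=(1+c)\mathbf 1.
$$

Hence

$$
\Lambda=r\,\mathbf 1^{\mathrm T}K(c)^{-1}\mathbf 1
=r\Big(1+k\,\frac{1-c}{1+c}\Big)=r\Big(1+\frac k{1+2d}\Big).
$$

Theorem 4 supplies a network of the asserted size whose boundary eigenvalues are semisimple. For this network the powers of $W_d$ are bounded. ∎

## Appendix F: Proof of Theorem 6

Put $\Delta=\rho+1$. There are $\Delta$-regular graphs of arbitrarily large girth (Erdős and Sachs 1963). A component of the bipartite double cover of such a graph gives a connected $\Delta$-regular bipartite graph, which we may take to have girth greater than $\max\{2k,24\}$. Let it have $n$ edges.

Marcus et al. (2015) proved that the edges of every $\Delta$-regular bipartite graph can be signed so that the signed adjacency matrix has norm at most $2\sqrt{\Delta-1}$. Define $W$ by (15), after multiplying each row of $Y$ by the sign of its edge. Then

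$$
X^{\mathrm T}X=Y^{\mathrm T}Y=\Delta I,\qquad\|X^{\mathrm T}Y\|\le2\sqrt\rho.
$$

As in Appendix C, $W$ is $k$-exact. Each row has $\rho^2$ nonzero entries, all equal to $\pm1$. Both factors in (15) have norm $\rho$, so $\|W\|\le\rho^2$. Moreover,

$$
\|Xu+Yv\|^2\ge(\sqrt\rho-1)^2\big(\|u\|^2+\|v\|^2\big).\tag{20}
$$

Thus the space $V=\ker X^{\mathrm T}\cap\ker Y^{\mathrm T}$, on which $W$ is the identity, has dimension $r=n-2n/\Delta$.

Take a singular value decomposition of $X^{\mathrm T}Y$. Each pair of singular vectors $u,v$, with singular value $\sigma$, gives an invariant plane with basis $Xu,Yv$. On this plane $W$ acts by

$$
\begin{pmatrix}\rho&\sigma\\0&-1\end{pmatrix}
\begin{pmatrix}-1&0\\\sigma&\rho\end{pmatrix}.
$$

The determinant is $\rho^2$, and the trace is $\sigma^2-2\rho\in[-2\rho,2\rho]$. Both eigenvalues therefore have modulus $\rho$. These planes span $V^\perp$, so $\operatorname{spr}(W)=\rho$.

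It remains to exclude zero rows in the encoding. If the coordinate of an edge $e$ vanished on $V$, its unit vector would equal $Xu+Yv$ for some $u,v$. Our graph is a union of $\Delta\ge3$ disjoint perfect matchings, so every edge lies on a cycle. It therefore stays connected when $e$ is removed.

The equations on the other edges force all components of $u$ and $v$ to have the same modulus. The equation on $e$ forces that modulus to be $1/2$. Since the graph has more than 24 vertices, (20) gives $1\ge6(\sqrt2-1)^2>1$, a contradiction. ∎

## Appendix G: Proof of Theorem 7

Fix $1\le j\le k$. For a set $S$ of at most $j$ units, let $b(S)$ be the total weight of the closed walks of length $j$ whose vertex set is exactly $S$. Then $\operatorname{tr}W^j=\sum_Sb(S)$. Inclusion–exclusion gives

$$
b(S)=\sum_{F\subseteq S}(-1)^{|S\setminus F|}\operatorname{tr}(W_F)^j,
\qquad |b(S)|\le2^jj\eta^j.
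$$

There are at most $n\Delta^{j-1}$ closed walks of length $j$, and hence at most that many nonzero terms $b(S)$. With $x=2\Delta\eta/\rho\le1/2$, it follows that

$$
\rho^{-j}|\operatorname{tr}W^j|\le\frac n\Delta\,jx^j.
$$

The absolute row sums of $T_W$ are therefore at most

$$
n+\frac{2n}{\Delta}\frac{x}{(1-x)^2}\le n\Big(1+\frac{16\eta}{\rho}\Big).
$$

Inequality (14) does not use exactness. It gives $\Lambda=\lambda_{\max}(T_A)\le\lambda_{\max}(T_W)$, and the theorem follows. ∎
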